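# Probabilistic Transitions and a Spectator: Hardness for Small Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penny-matching against a known probabilistic automaton in the presence of a hostile spectator, who sees only what the player sees and may intervene once. In this model every nontrivial constant-error approximation of the optimal payoff is EXP-complete for automata with a *constant* number of states, when the probabilities and the number of rounds are written in binary. For automata of arbitrary size that terminate under all strategies, approximating the long-run payoff is 2EXP-complete. It follows that halting log-space referees with private coins, who talk in public to two competing provers, decide exactly 2EXP.

## 1 Small Automata: The Question and the Results

This paper concerns the cost of playing well against a *probabilistic transitions automaton* (PTA) with few states. In [1], which continues the work of Freund et al. [2], approximating the optimal payoff against an $n$-state PTA over $poly(n)$ rounds within $\Omega(1/\sqrt n)$ is shown to be PSPACE-complete. The automaton in that reduction grows with the protocol it simulates. The authors therefore ask whether time exponential in $n$ and polynomial in $1/\epsilon$ suffices, and they announce an algorithm linear in the number of rounds. We determine what happens to this question when the opposing side is allowed one decision of its own.

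To be precise, a *PTA with a switch* is a tuple $M=(Q,q_0,\gamma,\tau,\tau')$ with $n=|Q|$. In state $q$ the automaton plays 1 with probability $\gamma(q)$, and 0 otherwise. The *player* simultaneously plays $\alpha\in\{0,1\}$, and earns 1 if the two bits agree and 0 if they do not. The next state is drawn from $\tau(q,\alpha,\cdot)$.

A *spectator* may throw the switch in one round of his choice. The throw is announced, and from that round on $\tau'$ replaces $\tau$. Both parties know $M$ and see all moves, and neither sees the state. The player maximizes his expected average payoff over $N$ rounds, and the spectator minimizes it. We write $v_N(M)$ for the value. When $\tau'=\tau$ this is the model of [1].

Random play guarantees $v_N\ge 1/2$. For a constant $\epsilon\in(0,1/4)$, the *$\epsilon$-gap problem* is to distinguish value at least $1-\epsilon$ from value at most $1/2+\epsilon$. Hardness for every $\epsilon$ therefore covers every constant error below the trivial $1/4$.

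Our automata have two absorbing states, *Accept* and *Reject*, with $\gamma(Accept)=1$ and $\gamma(Reject)=1/2$. We call $M$ *terminating* if it reaches one of them with probability 1 under every pair of strategies. In that case $v_\infty=\lim v_N$ exists (Section 4).

Papadimitriou and Tsitsiklis [3] proved PSPACE-completeness of the exact one-player problem. Discretizing the distribution of the hidden state, as in Lovejoy [4], gives an approximation in time $(nN/\epsilon)^{O(n)}$. The long-run payoff cannot be approximated at all in general [5]. Our model is a special case of the hidden stochastic games of Renault and Ziliotto [6]. Chatterjee et al. [7] approximate their long-run value under a Doeblin condition, and Asadi et al. [8] prove EXP-completeness for one player when the state is occasionally revealed.

Terminating automata correspond to space-bounded verifiers that halt. With one prover, log-space verifiers of this kind decide at least EXP [9, 10]. Condon and Lipton [11] showed that such verifiers may run for doubly exponential time, but no longer. Feige and Shamir [12] obtain much more power from two competing provers, using a separate private conversation with each. In our model the two parties have identical information.

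**Theorem 1.** *For every $\epsilon\in(0,1/4)$ there are constants $n_0$ and $c>0$ such that the $\epsilon$-gap problem for $v_N$, on PTAs with a switch and at most $n_0$ states, is EXP-complete when $N$ and the probabilities are written in binary. No deterministic algorithm solves it in time $O(N^c)$, even when the probabilities have $O(\log N)$ bits.*

**Theorem 2.** *Assume that some language accepted nondeterministically in simultaneous polynomial time and linear space lies outside $\mathrm{DTIME}(2^{c\ell})$ for some $c>0$, where $\ell$ is the input length. Then for every $\epsilon\in(0,1/4)$ and every function $f$, the $\epsilon$-gap problem for $v_N$, on PTAs with a switch and $O(\log N)$-bit probabilities, cannot be solved in deterministic time $f(n)N^{o(n)}$.*

**Theorem 3.** *For every $\epsilon\in(0,1/4)$, the $\epsilon$-gap problem for $v_\infty$ on terminating PTAs with a switch is 2EXP-complete. With $O(n)$-bit probabilities its deterministic time complexity is $2^{2^{\Theta(n)}}$.*

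Thus, under the assumption of Theorem 2, no algorithm for this model is linear in $N$, whatever its dependence on $n$. For the long-run payoff, time exponential in $n$ is ruled out unconditionally.

Theorem 3 also characterizes a class of proof systems. A *public referee* is a log-space machine with private fair coins that converses with two provers. It announces who speaks next, and both provers hear every message. It must halt with probability 1 whatever they do. It decides $L$ if the first prover can force acceptance with probability at least $2/3$ for $x\in L$, and the second can hold this probability to $1/3$ for $x\notin L$.

**Corollary 4.** *Public referees decide exactly the languages in 2EXP.*

All our lower bounds use the spectator. We do not settle the question of [1] for $\tau'=\tau$.

Several ingredients are borrowed. Turning a string into the bias of a coin, and comparing two biases through a square, are classical devices for probabilistic automata [13, 14]. Asking a party to guess a secret in order to show that two distributions differ comes from the graph non-isomorphism protocol [15]. Private spot checks and clocks made of long runs of heads appear in [1, 9, 10, 11]. The obstacle is that a constant number of states detects an error only as an exponentially small bias, and bounded memory is very poor at amplifying small biases [16]. We arrange for the spectator to do the amplification.

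## 2 A Constant Number of States: The Reduction

An *Arthur-Merlin machine* is a one-tape Turing machine whose every move depends on two bits. First Merlin chooses a bit $a$, and then a fair public coin $r$ is tossed. Configurations are strings over a fixed alphabet $\Sigma$, ending in a marker $\dashv$ that occurs nowhere else. A halting configuration is its own successor. The machine decides $L$ if for $x\in L$ Merlin can make it accept with certainty, while for $x\notin L$ it rejects with probability at least $1/2$ against every Merlin.

Goldwasser, Kalai and Rothblum [17] proved that every language in P has a public-coin interactive proof, with perfect completeness and soundness error $1/2$, whose verifier runs in polynomial time and logarithmic space. Padding the input to length $2^{s(\ell)}$ gives the following.

**Fact.** *Let $s(\ell)$ be $\ell^c$ or $2^{\ell^c}$, for an integer $c\geq1$. Every language in $\mathrm{DTIME}(2^{s(\ell)})$ is decided by an Arthur-Merlin machine using space $O(s(\ell))$ and time $2^{O(s(\ell))}$.*

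The idea of the construction is as follows. The automaton draws a secret, and the player writes out the configurations of such a machine again and again. After each configuration the automaton announces some random signs. They are independent of the secret if the configuration is correct, and very slightly biased towards it otherwise. If $x\notin L$ the player must keep making errors, so the spectator learns the secret by a majority vote. He names it by the timing of his throw. The automaton never counts the votes and only has to remember the secret.

We now give the details. Fix the machine, $\epsilon$, and an input $x$ with starting configuration $C_0$. Let $k$ be a power of two, which is 1 except in the proof of Theorem 2. Suppose that every computation from $C_0$ halts within $T$ moves, and that its configurations have lengths at most $S$ and divisible by $k$.

Choose a constant $d$ with $2^{-d}\le\epsilon$, and a constant power of two $\beta\ge2|\Sigma|+2$. Let $\Lambda$ be a power of two satisfying

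$$\Lambda\ \ge\ \max\{1000d/\epsilon,\ k,\ S+1,\ 2T+4,\ \beta^{\lceil S/k\rceil}\}.\tag{1}$$

**Strings as biases.** Give the letters distinct even codes in $\{2,\dots,\beta-2\}$. For a string $y$, let $\hat y$ be $y$ cut after its first $\dashv$, if there is one. For $i\in\mathbb Z_k$, let $val_i(y)\in[0,1)$ be the base-$\beta$ fraction whose digits are the codes of the letters of $\hat y$ in positions congruent to $i$ modulo $k$.

**Lemma 5.** *If $C$ is a configuration of length at most $S$ and $\hat y\ne C$, then $|val_i(y)-val_i(C)|\ge1/\Lambda$ for some $i$.*

**Proof.** Treat missing letters as the digit 0. Since $C$ ends in $\dashv$, the two strings differ in some position $t\le S$. Take $i\equiv t$. The two digit sequences first differ at an index $h\le\lceil S/k\rceil$. This index contributes at least $2\beta^{-h}$ to the difference, and all later indices together contribute at most $\beta^{-h}$. $\square$

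A bit that equals 1 with probability $val_i(y)$ can be drawn while $y$ is read. Compare the relevant digits, one at a time, with fresh uniform digits. Output 1 exactly if there is a difference and the random digit is the smaller one at the first difference. Apart from the position modulo $k$, this takes constant memory.

Each letter of the successor of a configuration depends only on $(a,r)$ and on neighboring letters. So there is a finite transducer $Next(y,a,r)$, with bounded delay and defined on all strings, that is correct on configurations. A bit of bias $val_i(Next(\hat y,a,r))$ can therefore also be drawn while $y$ is read.

**Steps and the switch.** In its first round the automaton privately draws a uniform secret $\theta\in\{\pm1\}^d$. The later rounds are grouped into *steps* of $b$ rounds, for a constant $b$. At the beginning of a step the player spells a message in binary, and every bit pattern is read as some message. At the end of the step the automaton spells an answer. In all other rounds it plays a fair coin. We take $b\ge 2^d$ large enough that answers occupy at most an $\epsilon$ fraction of every initial segment of the play.

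Label the $b$ rounds of a step by vectors in $\{\pm1\}^d$, using every vector. A throw of the switch sends the automaton to *Reject* if the label of the round is $\theta$, and to *Accept* otherwise. A throw in the very first round leads to *Accept*. A throw after absorption has no effect.

**Stages.** In *stage* $j$ the player sends a string $y_j$, one letter per step, and then a closing message containing a bit $a$. The stage has a private *offset* $i_j\in\mathbb Z_k$ and a *target* $u_j$. Initially $i_1$ is uniform and $u_1=val_{i_1}(C_0)$. Put $w_j=val_{i_j}(y_j)$.

When the stage closes, the automaton holds four private bits for each $s\le d$. Two of them, $U$ and $U'$, have bias $u_j$, and the other two, $W$ and $W'$, have bias $w_j$. All are drawn independently. The automaton then announces four things.

1. *Signs* $Z_{j,1},\dots,Z_{j,d}\in\{\pm1\}$. They are drawn independently, and $Z_{j,s}$ has mean $\theta_s(U-W)(U'-W')$. As an exception, if $\hat y_j$ contains the rejecting state of the machine, then $Z_j=\theta$.
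2. A fair coin $r$.
3. Whether there is a *restart*. If there is, $i_{j+1}$ is drawn afresh and $u_{j+1}=val_{i_{j+1}}(C_0)$. If not, $i_{j+1}=i_j-|\hat y_j|$ and $u_{j+1}=val_{i_j}(Next(\hat y_j,a,r))$.
4. Whether the *bell* rings. If it does, the automaton enters *Accept* at the end of the step.

Restarts and bells use independent randomness, with probabilities that may depend on the length of the stage. A stage is *regular* if its restart probability is $1/\Lambda$ and its bell probability is at most $\Lambda^{-12}$. In this section all stages will be regular. For use in Section 3 we also allow an *inspector*, a component that may send the automaton to *Reject* but affects nothing else.

Without the inspector, and with fixed restart and bell probabilities, $O(k)$ states suffice. The automaton stores $i_j$ minus the number of letters of $\hat y_j$ read so far, modulo $k$. While reading $y_j$ it draws $W,W'$. At the same time it draws the next stage's $U,U'$ for all four values of $(a,r)$. At a restart it draws the new offset and the bits $U,U'$ in one transition, so $x$ enters only through transition probabilities. Everything else that it stores has constant size.

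Define $g_j=1$ if $\hat y_j$ contains the rejecting state, and $g_j=(u_j-w_j)^2$ otherwise. The bits $U,U',W,W'$ of stage $j$ affect nothing before $Z_j$. Hence, conditioned on $\theta$, on the offsets so far, and on the public play preceding $Z_j$, the $d$ signs are independent and

$$\mathbf E[\theta_sZ_{j,s}]=g_j\ge0.\tag{2}$$

For $x\in L$, the *honest* player writes the correct configuration in every stage and follows Merlin's winning strategy, beginning again at each restart. After a bell or a throw he plays 1 forever.

**Lemma 6.** *If $x\in L$ and the player is honest, then for every spectator a throw leads to Reject with probability at most $\epsilon$.*

**Proof.** The lengths of the configurations are divisible by $k$, so the offset changes only at restarts. Hence $u_j=w_j$ in every stage. The rejecting state never appears, so $g_j=0$, and by (2) all signs are uniform. The public play up to the throw is therefore independent of $\theta$. The label of the throw equals $\theta$ with probability at most $2^{-d}$. $\square$

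**Lemma 7.** *Let $x\notin L$. Suppose that under every pair of strategies, with probability at least $1-\epsilon/2$, the automaton completes at most $\Lambda$ irregular stages and the bell rings at none of them. Then the spectator has a strategy under which Accept is reached with probability at most $\epsilon$. Moreover, $v_N\le1/2+\epsilon$ for every $N$.*

**Proof.** Let $J=(T+2)\Lambda^{10}\le\Lambda^{11}$. The spectator waits for $J$ stages and takes the coordinatewise majority of $Z_1,\dots,Z_J$. In the next step he throws the switch in a round with that label.

Fix a strategy of the player. It suffices to bound the probability of reaching *Accept* within $N$ rounds, for each $N$. We may therefore alter the strategy after round $N$ so that it closes infinitely many stages. Let the *free play* be the play with the bell, the switch and the inspector disabled. The real play coincides with it until one of these acts.

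Divide the first $J$ stages of the free play into $\Lambda^{10}$ groups of $T+2$ stages. Call a group *fruitful* if it contains an irregular stage or a stage with $g_j\ge\Lambda^{-2}$. We claim that, conditioned on everything before it, a group is fruitful with probability at least $1/(4\Lambda^2)$.

An irregular stage makes the group fruitful at once. In proving the claim we may thus assume that every restart probability is $1/\Lambda$. With probability $\Lambda^{-1}(1-1/\Lambda)^T\ge1/(2\Lambda)$, there is a restart after the first stage of the group and none after the next $T$ stages. Condition on this event.

Let $y^0,\dots,y^T$ be the strings of the last $T+1$ stages. Let $C_0,\dots,C_T$ be the true computation determined by the bits $(a,r)$ of these stages. Each $r$ is a fresh coin tossed after the corresponding $a$, so $C_T$ is rejecting with probability at least $1/2$. With at least this probability, then, there is a first $t$ such that $\hat y^t\ne C_t$ or $C_t$ is rejecting.

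All earlier stages since the restart kept the same offset and had $g=0$, whatever that offset was. By (2), the offset is still uniform given the public play up to the end of $y^t$. If $\hat y^t$ contains the rejecting state, then $g=1$. Otherwise $\hat y^t\neq C_t$, and Lemma 5 gives $g\ge\Lambda^{-2}$ with probability at least $1/k\ge1/\Lambda$. This proves the claim.

By the Chernoff bound, at least $\Lambda^8/8$ groups are fruitful, except with probability $e^{-\Lambda^8/32}\le1/\Lambda$. If in addition at most $\Lambda$ of the first $J$ stages are irregular, then

$$\sum_{j\le J}g_j\ \ge\ \Lambda^{-2}\left(\Lambda^8/8-\Lambda\right)\ \ge\ \Lambda^6/16 .$$

By (2), for each $s$ the sum $\sum_{j\le J}(\theta_sZ_{j,s}-g_j)$ consists of martingale differences and has variance at most $J$. By Chebyshev's inequality it is at most $-\Lambda^6/16$ with probability at most $256J/\Lambda^{12}\le256/\Lambda$. If this happens for no $s$, the majority vector is $\theta$.

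Finally, the bell rings at a regular stage among the first $J$ with probability at most $J\Lambda^{-12}\le1/\Lambda$. Outside all these exceptional events, the real play either never completes $J$ stages and hears no bell, or it ends in *Reject*. By (1),

$$\Pr[Accept]\ \le\ \epsilon/2+(256d+2)/\Lambda\ \le\ \epsilon .$$

Outside *Accept* and the answer rounds, the automaton plays a fair coin and the player earns $1/2$ on average. Hence $v_N\le 1/2+\epsilon/2+\epsilon/2$. $\square$

**Proof of Theorem 1.** Take the least $\Lambda$ allowed by (1), restart probability $1/\Lambda$, bell probability $\Lambda^{-12}$, and no inspector. Put $N=\lceil4b\Lambda^{13}/\epsilon\rceil$. All transition probabilities are dyadic, with $O(\log\Lambda)=O(\log N)$ bits.

If $x\notin L$, Lemma 7 gives $v_N\le1/2+\epsilon$. If $x\in L$, an honest stage takes at most $S+1\le\Lambda$ steps. The expected number of rounds before absorption is then at most $1+b\Lambda^{13}\le\epsilon N/2$. After absorption the player earns 1 per round in *Accept* and $1/2$ in *Reject*. By Lemma 6, $v_N\ge1-\epsilon/2-\epsilon/2$.

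Now let $k=1$, so that the number of states is constant, and apply the Fact to an EXP-complete language. Then $\log\Lambda$ is polynomial in $\ell$, and $M$ and $N$ can be written down in polynomial time. This proves hardness. Membership in EXP follows from Lemma 8 below.

For the last assertion, the time hierarchy theorem gives a language in $\mathrm{DTIME}(2^\ell)\setminus\mathrm{DTIME}(2^{\ell/2})$. For this language the reduction has $N=2^{O(\ell)}$. An $O(N^c)$ algorithm with sufficiently small $c$ would decide it in time $2^{\ell/2}$. We take $n_0$ large enough for both languages. $\square$

**Proof of Theorem 2.** A nondeterministic machine is an Arthur-Merlin machine that ignores $r$. Fix a power of two $k$. Pad the starting configuration with blanks, so that all configurations have the same length $S=O(\ell)$, divisible by $k$. The time bound $T$ is polynomial in $\ell$.

The construction just given has $n=\Theta(k)$ states and $N=2^{O(\ell/k)}poly(\ell)$, where the constants in $\Theta(k)$ and $O(\ell/k)$ do not depend on $k$. An algorithm with running time $f(n)N^{o(n)}$ would decide the language in time $2^{c_k\ell}poly(\ell)$, where $c_k\to0$ as $k\to\infty$. For large $k$ this contradicts the assumption. $\square$

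## 3 Terminating Automata: A Doubly Exponential Lower Bound

We now need configurations of exponential length. Then $1/\Lambda$ is doubly exponentially small and cannot be written as a transition probability. The automaton will obtain it by tossing one coin in each step of a stage. The player keeps the stages at the right length by reciting a binary counter, and the inspector checks the counter at random. The same device prevents him from stalling forever.

**Proof of Theorem 3.** Let $L\in\mathrm{DTIME}(2^{2^{\ell^c}})$, take the machine given by the Fact, and let $k=1$. Put

$$m=\max\{\ell^c,m_0\},\qquad K=m2^m,\qquad\Lambda=2^K,$$

where $m_0$ is a sufficiently large constant. Since $S=O(2^m)$ and $T=2^{O(2^m)}$, condition (1) holds and $K\ge S+1$.

In each step the automaton privately tosses one coin for the restart and twelve coins for the bell. There is a restart if all restart coins of the stage were heads. If all bell coins of the stage were heads, the bell rings with probability $8^{-m}$. This requires two flags. A stage of $\lambda$ steps has restart probability $2^{-\lambda}$ and bell probability $8^{-m}2^{-12\lambda}$. It is therefore regular exactly when $\lambda=K$.

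*The counter.* The player's message in step $t$ now includes three more bits: an end-of-block mark $e_t$, a digit $z_t$ and a carry $c_t$. The step closes a stage exactly when $e_t=c_t=1$. Call a time $t>m$ *legal* if exactly one of $e_{t-m+1},\dots,e_t$ equals 1 and, with $\kappa_t=e_{t-1}\vee c_{t-1}$,

$$z_t=z_{t-m}\oplus\kappa_t,\qquad c_t=z_{t-m}\wedge\kappa_t .$$

Along a stretch of legal times the marks recur with period $m$. Each block of $m$ digits, read from the least significant, is the previous block plus one modulo $2^m$. A stage closes exactly at an overflow.

Suppose that consecutive closings occur at times $t'\ge2m$ and $t$, and that all times in $[t'-m+1,t]$ are legal. We claim that $t-t'=K$. Indeed, $e_{t'}=1$ is the only mark in the block ending at $t'$. Going backwards from $c_{t'}=1$, every carry in this block is 1 and every digit is 0. The next overflow thus comes $2^m$ blocks later.

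So an irregular stage that follows a closing at $t'\ge 2m$ and closes at $t$ has an illegal time in $[t'-m+1,t]$. One time lies in at most $m+1$ such intervals, and at most $2m$ stages begin too early for the claim to apply. Therefore, once $R$ irregular stages have closed, there have been at least

$$(R-2m)/(m+1)^2\tag{3}$$

illegal times that are pairwise at least $m+1$ apart.

*The inspector.* At the start of each step the inspector tosses a private coin. On heads it drops what it was doing and opens a new window at this step. When a window reaches $m+1$ steps, the inspector tests whether its last time is legal. If it is not, the automaton goes to *Reject* immediately. If it is, the inspector waits for the next heads.

The test needs only the position in the window, the first digit, the previous triple, and a count of the marks up to two. So the whole automaton has $n=\Theta(m)$ states, and its probabilities have $O(m)$ bits. It can be constructed in polynomial time.

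Each time $t>m$ is tested with probability $2^{-m-1}$. These events are independent for times at least $m+1$ apart, and the inspector's coins are independent of the free play.

*Termination.* A throw ends the game, so it is enough to consider the free play. If it has infinitely many illegal times, one of them is tested with probability 1. Otherwise it has infinitely many stages of length $K$, and the bell rings with probability 1. Thus $M$ is terminating.

*The case $x\in L$.* The honest player runs the counter correctly, starting from the block with value 1. He fills each stage with arbitrary letters after $\dashv$. He is never caught, and the bell bounds the expected time to absorption uniformly over all spectators. By Lemma 6, $v_\infty\ge1-\epsilon$.

*The case $x\notin L$.* Let $R=4^m\le\Lambda$. By (3), the automaton completes $R$ irregular stages with probability at most

$$\exp\left(-\frac{4^m-2m}{2^{m+1}(m+1)^2}\right).$$

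The bell rings at one of the first $R$ irregular stages with probability at most $4^m8^{-m}$. For large $m_0$ these two bounds sum to at most $\epsilon/2$. Lemma 7 gives $v_\infty\le1/2+\epsilon$.

This proves 2EXP-hardness. For the lower bound $2^{2^{\Omega(n)}}$, take $L\in\mathrm{DTIME}(2^{2^\ell})\setminus\mathrm{DTIME}(2^{2^{\ell/2}})$, for which $n=O(\ell)$. The upper bounds follow from Lemma 9 below. $\square$

## 4 Public Signals: Matching Upper Bounds

The upper bounds hold more generally. Suppose that in each round both parties choose from constant-size action sets, the automaton emits a signal from a constant-size set, and the payoff lies in $[0,1]$. Actions and signals are public. A PTA with a switch is such a game once the position of the switch is added to the state. Let $B$ bound the bit length of the numbers in the input. The first lemma is the standard discretization [4], and the second uses the argument of [11].

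**Lemma 8.** *The $N$-round value can be approximated within $\delta$ in time $(nN/\delta)^{O(n)}poly(B)$.*

**Proof.** Let $F_t(\mu)$ be the value of the total payoff over $t$ rounds when the state has distribution $\mu$. Both parties have the same posterior, and it depends only on the public play. So $F_{t+1}(\mu)$ is the value of the matrix game whose entries are the expected immediate payoff plus the expected value of $F_t$ at the posterior.

For fixed strategies the total payoff is linear in $\mu$, with coefficients in $[0,t]$. Hence $|F_t(\mu)-F_t(\mu')|\le t\|\mu-\mu'\|_1$.

Run the recursion on the distributions whose coordinates are multiples of $1/D$, where $D=\lceil2nN/\delta\rceil$. Round each posterior to this grid, and compute each matrix game within $\delta/2$. Each round adds at most $Nn/D+\delta/2\le\delta$ to the error in the total payoff. The grid has at most $(D+1)^n$ points. $\square$

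**Lemma 9.** *In a terminating game, the value of the probability of reaching Accept can be approximated within any constant in time $2^{2^{O(n)}B}$. For a terminating PTA with a switch, $v_\infty$ exists and can be approximated in the same time.*

**Proof.** Let $\mathcal S_0$ consist of the nonempty sets of states that contain neither *Accept* nor *Reject*. Let $\mathcal S_{t+1}$ consist of those $X\in\mathcal S_0$ that admit a pair of actions such that, for every signal, the set of possible successors of $X$ is empty or lies in $\mathcal S_t$. These families decrease, so they are constant from $t=2^n$ on.

Suppose $\{q\}\in\mathcal S_{2^n}$ for a reachable state $q$. Then the two parties together could reach $q$ with positive probability and avoid absorption from there forever, contradicting termination. So from every reachable state, every pair of strategies leads to absorption within $2^n$ rounds with probability at least $p^{2^n}$. Here $p\ge2^{-O(B)}$ is the least positive probability of a signal and next state.

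Consequently the play is absorbed within $H=2^n\lceil p^{-2^n}\ln(1/\delta)\rceil$ rounds, except with probability $\delta$. Let $A_H$ be the value of the probability of being in *Accept* after $H$ rounds. It is within $\delta$ of the value of ever reaching *Accept*, and the recursion of Lemma 8 approximates it in the stated time.

For penny-matching, let $N\ge H/\delta$. The player can play optimally for $A_H$ and then always play 1. The spectator can also play optimally for $A_H$. These two strategies show that $|v_N-(1+A_H)/2|\le2\delta$. Since $\delta$ is arbitrary, $v_N$ converges, and its limit obeys the same bound. $\square$

**Proof of Corollary 4.** Let $L\in$ 2EXP. A log-space machine can store the state of the automaton of Section 3. It draws bits of bias $val_0(C_0)$ by scanning its input, and obtains probability $8^{-m}$ from $3m$ coins. The two provers act as player and spectator. With $\epsilon=1/5$, the proof of Theorem 3 shows that this machine is a public referee deciding $L$.

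Conversely, a public referee on input $x$ defines a terminating game. Its states are *Accept*, *Reject*, and the polynomially many configurations in which the referee starts or awaits a message. The distribution of its next message and next such state solves a linear system of polynomial size, so the probabilities have polynomially many bits. Lemma 9 then decides the language in doubly exponential time. $\square$
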